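# When Is Realizable Learning All You Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopkins, Kane, Lovett and Mahajan reduced agnostic to realizable learning for every loss on a finite label space that vanishes only on the diagonal. They also showed that dropping either assumption can destroy the equivalence. We determine exactly when it survives.

To every bounded loss on a separable label space we associate an explicit function $g$, defined by a one-round prediction game. Every realizably learnable class can be learned to error $c\cdot OPT+g(c)+\varepsilon$ by a four-step blackbox reduction. Conversely, there is one realizably learnable class on which no learner improves on $g(c)$, for any $c$. Thus realizable learning implies agnostic learning if and only if $g(1)\le 0$. We derive a linear programming test for finite label spaces and a formula for the optimal approximation factor of a metric loss, and we solve the same problem in the distribution-family model. Without separability, the equivalence can be independent of ZFC.

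## 1 Introduction

A binary class that can be learned from correctly labeled data can also be learned from arbitrary data. Hopkins, Kane, Lovett and Mahajan (HKLM) [HKLM24] asked whether this is a general feature of learning or an accident of classification. Their reduction explains many instances at once: guess the labels of the best hypothesis, run the realizable learner on every guess, and select among the outputs.

The explanation has limits. HKLM give a counterexample with four labels and another with real labels, and they leave infinite discrete label spaces open. Outside their theorem and the case of $0/1$-valued losses [DMY16], the boundary has remained unclear. We know of no earlier necessary and sufficient condition on the loss, even for finitely many labels.

We give such a condition. Let $\ell:Y\times Y\to[0,1]$ vanish on the diagonal, and suppose for now that realizable examples have the form $(x,h(x))$. Let $r_L(y)$ be the infimum of those $t$ for which at least $L$ predictions $a$ satisfy $\ell(a,y)\le t$. Define

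$$
\psi_{b,L}(y)=\min\Big\{r_L(y),\ \inf_{a:\ \ell(b,a)\le 1/L}\ell(a,y)\Big\},
$$

$$
g(c)=\lim_{L\to\infty}\ \sup_{b,Q}\Big(\inf_a \mathbb E_{y\sim Q}\,\ell(a,y)-c\,\mathbb E_{y\sim Q}\,\psi_{b,L}(y)\Big),
$$

where $b\in Y$ and $Q$ is a finitely supported distribution on $Y$. These quantities depend only on the loss.

**Theorem 1.1 (Informal Theorem 4.5).** *Let $\ell$ be a bounded loss on a separable label space. Every realizably learnable class is learnable to error $c\cdot OPT+\gamma+\varepsilon$ if and only if $\gamma\ge g(c)$.*

The formal theorem also covers list learning and partial concepts. It allows realizability to mean zero risk, for instance over any finite label space or for any continuous semi-algebraic loss on a compact set.

The positive direction uses the following extension of the HKLM reduction.

> **Algorithm 1: Agnostic to Realizable Reduction for General Loss**
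>
> **Input:** A realizable learner $\mathcal A$ and labeled sample access.
>
> 1. Draw independent samples $S_1$ and $S_2$.
> 2. Run $\mathcal A$ on every length-$n$ subsequence of $S_1$, replacing each label $y$ in all possible ways by a *hint* from a short list $\Lambda(y)$.
> 3. *Round* each output $f$: replace each $f(x)$ by a random prediction from a distribution $\mu_{f(x)}$.
> 4. **Return** the rounded function with least empirical error on $S_2$.

The algorithm has no access to the class. Nevertheless, its worst-case error guarantee cannot be improved by learners designed separately for each class.

### 1.1 Proof Overview

A realizable learner has two easy ways to handle a value $a=h(x)$. It may have a default prediction $b$ that is already nearly correct for $a$. Alternatively, $a$ may carry a message describing other values of $h$. If many predictions are good for the same label $y$, then the choice among them can carry a long message, and noise can erase that message cheaply by reporting $y$. These are the two terms of $\psi$.

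The upper bound shows that there are no other obstacles. If few predictions do as well as $h(x)$ on the observed label, we can guess $h(x)$. If many do, that example is already accounted for in $\psi$. After a correct sequence of guesses, the minimax theorem converts the learner's output into a predictor with the required error.

The lower bound faces a counting problem. A hard distribution $Q$ may involve far more labels than there are available messages, so a value cannot describe the whole hypothesis. We use a different game at each instance $j\in\mathbb N$, with $L$ growing very quickly. Any value at $j$ that the default does not handle describes the hypothesis on all *earlier* instances. This is enough for realizable learning, because a fresh example rarely lies beyond the last message in the sample.

### 1.2 Consequences

**Finite label spaces.** The equivalence, and the best approximation factor when it fails, are determined by linear programs (Corollary 7.1).

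**Metric losses.** Let $e(y)=\sup_b\ell(b,y)$. The optimal approximation factor is

$$
\max\Big\{1,\ \lim_{L\to\infty}\sup_y \frac{e(y)}{r_L(y)}\Big\}
$$

(Corollary 7.3). For distance truncated at $R$, this equals $1$ on any bounded-degree graph and $R$ for edit distance.

**Distribution families.** Here there is a dichotomy: either the optimal guarantee is again given by $g$, or realizable learnability gives no better guarantee than ignoring the instance (Theorem 8.1). Infinite multiclass classification falls on the second side.

**Set theory.** For one explicit non-separable loss, the equivalence is independent of ZFC (Theorem 9.1).

Our results concern achievable error. We allow improper learners and do not optimize running time or sample overhead.

## 2 A First Example

Two similar losses illustrate the main idea. Fix an integer $R\ge2$.

First take $Y=\mathbb Z$ and $\ell(a,y)=\min\{|a-y|,R\}/R$. On an example $(x,y)$, either $h(x)$ is one of $2R-1$ integers near $y$, or $h$ suffers the maximum loss. We guess which examples are of the first kind, guess their values under $h$, and run the realizable learner on them. For the correct guess, the output agrees with $h$ on almost all examples of the first kind. It cannot be worse than $h$ on the second kind. Thus realizable learning implies agnostic learning.

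Now let $Y$ consist of the finite subsets of $\mathbb N$, with $\ell(a,y)=\min\{|a\triangle y|,R\}/R$. Encode finite bit strings injectively as integers greater than $R$. For $s\in\{0,1\}^{\mathbb N}$, set

$$
h_s(j)=\begin{cases}\varnothing & s_j=0,\\ [R]\cup\{\mathrm{code}(s_1,\dots,s_j)\}&s_j=1.\end{cases}
$$

A realizable learner decodes the last nonempty label it sees and predicts $\varnothing$ beyond it. If $s$ is random and noise deletes the codes, then $h_s$ has expected loss $1/(2R)$. Every learner has expected loss at least $1/2$ on an unseen instance. A factor of $R$ is therefore unavoidable.

## 3 Related Work

**Reductions.** The guess-and-select structure of Algorithm 1 is due to HKLM [HKLM24], as is the use of subsamples. For infinite label spaces, their results assume that a discretization of the class is learnable. We ask what follows from realizable learnability alone. Raman, Subedi and Tewari [RST23] adapt the HKLM reduction to families of ranking losses.

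David, Moran and Yehudayoff [DMY16] prove the equivalence for $0/1$-valued losses through compression. Hanneke, Meng and Shaeiri [HMS25] give a direct reduction for infinite multiclass classification using subsets of the labeled sample. Step 2 reduces to that idea when $\Lambda(y)=\{y\}$. The equivalence is also known for partial concepts [AHHM21] and list learning [CP23].

**Separations.** Encoding a hypothesis in its labels goes back at least to Bartlett, Long and Williamson [BLW96]. Classes that combine a default label with identifying labels appear in [DSBS15]. Our lower bound builds on both ideas. Work on realizable regression [AHKKV23] and realizable consistency under metric losses [THK26] characterizes *classes*, whereas our theorem characterizes *losses*.

**Tools.** Our hint lists use the greedy argument behind the Erdős–Rado sunflower lemma [ER60] and Matoušek's $(p,q)$-theorem [Mat04]. Restricting a countable label space to the largest index observed is the elementary learner for the EMX problem of Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [BHMSY19]. Section 9 is a reduction to their independence theorem.

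### Paper Organization

Section 4 gives the formal statement. Sections 5 and 6 prove its two directions. Section 7 evaluates the criterion for four families of losses. Sections 8 and 9 treat distribution families and non-separable label spaces.

## 4 Preliminaries

### 4.1 Learning Models

**Definition 4.1 (Learning model).** A model consists of a prediction space $A$, a label space $Y$, a loss $\ell:A\times Y\to[0,1]$, and a nonempty set $V\subseteq A$ of hypothesis values. Each $a\in V$ has a set of *clean labels*

$$
Z(a)\subseteq\{y:\ell(a,y)=0\}.
$$

A class is a nonempty set $H\subseteq V^X$.

There are two standard choices of $Z$. With *exact labels*, $A=V=Y$ and $Z(a)=\{a\}$. With *zero risk*, $Z(a)$ is the whole zero set of $a$. They coincide when the loss vanishes exactly on the diagonal.

To avoid questions of measurability, $X$ is countable and data distributions have countable support. Learners may be randomized, may output any function $X\to A$, and are extended arbitrarily to all input samples. Write

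$$
\mathrm{err}_D(f)=\mathbb E_{(x,y)\sim D}\,\ell(f(x),y),\qquad OPT=\inf_{h\in H}\mathrm{err}_D(h).
$$

**Definition 4.2 (Learnability).** A distribution is *clean* if, for some $h\in H$, it satisfies $y\in Z(h(x))$ almost surely. A class is *realizably learnable* if, for all $\varepsilon,\delta>0$, some learner using $n(\varepsilon,\delta)$ samples achieves error at most $\varepsilon$ with probability at least $1-\delta$ on every clean distribution. It is *$(c,\gamma)$-learnable* if the same holds on every distribution with error bound $c\cdot OPT+\gamma+\varepsilon$. Agnostic learning is the case $(1,0)$.

We equip $Y$ with the pseudometric

$$
\rho(y,y')=\sup_{a\in A}|\ell(a,y)-\ell(a,y')|.
$$

**Definition 4.3 (Tame model).** A model is *tame* with integer parameter $q\ge1$ if one of the following holds.

- **(T1)** $(Y,\rho)$ is separable, and $|Z(a)|\le q$ for all $a\in V$.
- **(T2)** $(Y,\rho)$ is compact, every $Z(a)$ is closed, and the family $\{Z(a)\}$ has dual VC dimension at most $q$.

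Condition (T1) includes every separable model with exact labels and every model with finitely many labels. Condition (T2) includes zero risk for continuous semi-algebraic losses on compact sets. In both cases, $\{Z(a)\}$ has finite VC dimension.

### 4.2 The Price of Noise

For a finitely supported distribution $Q$ on $Y$, write

$$
\mathrm{val}(Q)=\inf_{a\in A}\mathbb E_{y\sim Q}\,\ell(a,y).
$$

**Definition 4.4 (Codes and price).** Fix $b\in A$ and $L\in\mathbb N$. A label $w$ is a *surprise* if $\ell(b,w)>1/L$. A sequence $a_1,\dots,a_L\in V$, with repetitions allowed, is an *$L$-code over $b$* if every surprise belongs to $Z(a_i)$ for at most $q$ indices $i$. When such a code exists, set

$$
\psi_{b,L}(y)=\inf_{L\text{-codes over }b}\ \max_i\ell(a_i,y).
$$

For $c\ge0$, define

$$
g_L(c)=\sup_{b,Q}\big(\mathrm{val}(Q)-c\,\mathbb E_Q\psi_{b,L}\big),\qquad g(c)=\inf_L g_L(c),
$$

where $b$ ranges over predictions admitting an $L$-code.

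For $b\in V$, the constant sequence $b,\dots,b$ is a code. Every $(L+1)$-code contains an $L$-code, so $g_L$ decreases to $g$. The function $g$ is $1$-Lipschitz and satisfies $-c\le g(c)\le1$. For exact labels and $q=1$, this is the definition in the introduction.

**Theorem 4.5 (Main theorem).** *In every tame model, the following hold.*

1. *Every realizably learnable class is $(c,g(c))$-learnable for every $c\ge0$.*
2. *There is a realizably learnable $H\subseteq V^{\mathbb N}$ such that, for every $c\ge0$, the output $f$ of any learner with any fixed sample size satisfies*
$$
\sup_D\ \mathbb E\big[\mathrm{err}_D(f)-c\cdot OPT\big]\ge g(c).
$$
*In particular, $H$ is not $(c,\gamma)$-learnable for any $\gamma<g(c)$.*

## 5 The Core Reduction

We first construct the hint lists, then the rounding distributions, and finally analyze Algorithm 1.

### 5.1 Hints

We use the following theorem of Matoušek [Mat04]. For integers $L>q\ge1$, there is a constant $T(L,q)$ with this property. Suppose a finite family of nonempty sets has dual VC dimension at most $q$, and among any $L$ members some $q+1$ have a common point. Then some set of at most $T(L,q)$ points meets every member.

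**Lemma 5.1 (Code or pierce).** *For every $L$ there is $T\ge1$ such that, for every $N\subseteq V$ and open $U\subseteq Y$, at least one of the following holds.*

1. *There are $a_1,\dots,a_L\in N$, with repetitions allowed, such that each label outside $U$ belongs to $Z(a_i)$ for at most $q$ indices.*
2. *Some set of at most $T$ labels outside $U$ meets $Z(a)$ for every $a\in N$.*

*Under (T1), one can take $T=qL$.*

*Proof.* Assume that $N$ is nonempty and the first alternative fails. Then $L>q$. Every set $Z(a)\setminus U$ is nonempty, since otherwise we could repeat $a$.

Under (T1), a maximal pairwise disjoint family of these sets has fewer than $L$ members. Its union has at most $qL$ elements and meets all of them.

Under (T2), Matoušek's theorem pierces every finite subfamily with $T(L,q)$ points. The tuples meeting a given $Z(a)\setminus U$ form a closed subset of the compact space $(Y\setminus U)^{T(L,q)}$. By the finite intersection property, one tuple meets them all. ∎

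The next lemma replaces the enumeration of all labelings in the HKLM reduction. For any hypothesis value, a short list contains clean labels that force a useful prediction.

**Lemma 5.2 (Hint lists).** *Fix $L$ and $\varepsilon\in(0,1)$. There are integers $s,\lambda\ge1$ and lists $\Lambda(y)\subseteq Y$ of size at most $\lambda$ with the following property. For all $a\in V$ and $y\in Y$, there is $W(a,y)\subseteq\Lambda(y)\cap Z(a)$, of size at most $s$, such that every $b\in A$ satisfying*

$$
\ell(b,w)\le\frac1{2L}\quad\text{for all }w\in W(a,y)
$$

*admits an $L$-code and satisfies $\psi_{b,L}(y)\le\ell(a,y)+\varepsilon$.*

*Under (T1), one can take $s=q$ and $\lambda=\lceil1/\varepsilon\rceil q(qL)^q$.*

*Proof.* Fix $y$ and $t\in\{\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon\}$. For a finite set $W\subseteq Y$, let

$$
N_W=\{a\in V:\ell(a,y)\le t,\ W\subseteq Z(a)\},
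$$

and let $U_W$ be the open $1/(2L)$-neighborhood of $W$.

Grow a tree from $W=\varnothing$, keeping only nodes with $N_W\ne\varnothing$. At each node, apply Lemma 5.1 to $N_W$ and $U_W$. If the first alternative holds, make $W$ a leaf. Otherwise, its children are the sets $W\cup\{w\}$ for $w$ in the piercing set.

Every node is a $1/(2L)$-separated subset of some $Z(a)$. Its size is therefore at most $s$, where $s=q$ under (T1) and $s$ is the corresponding packing number of $Y$ under (T2). The tree has at most $T^s$ leaves. Let $\Lambda(y)$ be the union of the leaves over all values of $t$.

Given $a$, choose $t$ with $\ell(a,y)\le t\le\ell(a,y)+\varepsilon$. The piercing property lets us descend to a leaf $W$ while maintaining $a\in N_W$. Set $W(a,y)=W$. If $b$ has loss at most $1/(2L)$ on $W$, then $U_W$ contains no surprise. The sequence supplied at this leaf is consequently an $L$-code over $b$. Each of its members has loss at most $t$ on $y$. ∎

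### 5.2 Rounding

By separability, we may partition $Y$ into countably many cells $Y_1,Y_2,\dots$ of $\rho$-diameter at most $\varepsilon$.

**Lemma 5.3 (Rounding).** *Suppose a bounded function $\phi:Y\to\mathbb R$ satisfies $\mathrm{val}(Q)\le\mathbb E_Q\phi$ for every finitely supported $Q$. For every $K$, there is a finitely supported distribution $\mu$ on $A$ such that*

$$
\mathbb E_{a\sim\mu}\,\ell(a,y)\le\phi(y)+3\varepsilon\qquad\text{for all }y\in Y_1\cup\dots\cup Y_K.
$$

*Proof.* In each nonempty cell $Y_k$ with $k\le K$, choose $y_k$ with $\phi(y_k)\le\inf_{Y_k}\phi+\varepsilon$. Choose finitely many predictions whose loss vectors $(\ell(a,y_k))_k$ form an $\varepsilon$-net of all such vectors in the maximum norm. The finite minimax theorem gives a mixture of these predictions with loss at most $\phi(y_k)+\varepsilon$ at every $y_k$. Passing from $y_k$ to any $y\in Y_k$ costs at most $2\varepsilon$. ∎

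### 5.3 Analysis

Fix $c\ge0$ and $\varepsilon,\delta\in(0,1/2)$. Choose $L$ with $g_L(c)\le g(c)+\varepsilon$, and take $s,\lambda,\Lambda$ from Lemma 5.2. In Algorithm 1, use

$$
n=n\Big(\frac{\varepsilon}{2Ls},\frac\delta5\Big)\ge1,\qquad |S_1|=\Big\lceil\frac{8(n+\ln(5/\delta))}{\varepsilon}\Big\rceil.
$$

Add one arbitrary function to the outputs of Step 2.

Let $K$ be the largest cell index appearing in $S_1$. If $b$ admits an $L$-code, obtain $\mu_b$ from Lemma 5.3 with $\phi=c\,\psi_{b,L}+g_L(c)$. Otherwise choose $\mu_b$ arbitrarily. In Step 3, make $\lceil2\ln(5/\delta)/\varepsilon\rceil$ independent roundings of each output.

**Theorem 5.4 (Realizable → Agnostic).** *With probability at least $1-\delta$, Algorithm 1 achieves error $c\cdot OPT+g(c)+O((1+c)\varepsilon)$ using*

$$
O\left(\frac{n\log(\lambda/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)
$$

*samples.*

*Proof.* Fix $D$ and $h\in H$ with $\mathrm{err}_D(h)\le OPT+\varepsilon$. Say that a function $f$ *misses* $(x,y)$ if $\ell(f(x),w)>1/(2L)$ for some $w\in W(h(x),y)$.

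We first show that, with probability at least $1-2\delta/5$, Step 2 produces a function that misses at most an $\varepsilon$ fraction of $D$. Call an example *active* if $W(h(x),y)\ne\varnothing$. If active examples have mass at most $\varepsilon$, every function suffices.

Otherwise, define $D'$ by drawing an active example and replacing its label by a uniform element of $W(h(x),y)$. This distribution is clean. By a Chernoff bound, $S_1$ contains $n$ active examples except with probability $\delta/5$. Giving the first $n$ of them independent uniform hints produces a sample from $(D')^n$, and this is one of the inputs tried in Step 2. Except with probability $\delta/5$, its output $f$ satisfies $\mathrm{err}_{D'}(f)\le\varepsilon/(2Ls)$. On a missed example, the average loss over the hints is at least $1/(2Ls)$. Hence

$$
\Pr_D[f\text{ misses }(x,y)]\le2Ls\cdot\mathrm{err}_{D'}(f)\le\varepsilon.
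$$

Next, labels outside the first $K$ cells have mass at most $\varepsilon$, except with probability $(1-\varepsilon)^{|S_1|}\le\delta/5$. If an example lies in these cells and is not missed, Lemmas 5.2 and 5.3 give

$$
\mathbb E_{a\sim\mu_{f(x)}}\ell(a,y)\le c\,\ell(h(x),y)+g(c)+(c+4)\varepsilon.
$$

The remaining examples have mass at most $2\varepsilon$. On them, the same inequality holds after adding $1+c$, since $g(c)\ge-c$. A random rounding of $f$ therefore has expected error at most

$$
c\cdot OPT+g(c)+O((1+c)\varepsilon).
$$

By Markov's inequality, a $[0,1]$-valued random variable is at most its mean plus $\varepsilon$ with probability at least $\varepsilon/2$. Except with probability $\delta/5$, one of our roundings meets this bound.

Step 2 produces at most $1+\binom{|S_1|}{n}\lambda^n$ functions. The logarithm of the number of rounded candidates is thus $O(n\log(\lambda/\varepsilon)+\log(1/\delta))$. With the stated sample size, Hoeffding's inequality and a union bound show that Step 4 adds at most $\varepsilon$ to the error, except with probability $\delta/5$. ∎

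Rescaling $\varepsilon$ proves the first part of Theorem 4.5.

The last step is selection from a finite list, so the property generalization principle of HKLM applies here too. For example, the exponential mechanism [MT07] gives the same error guarantee with privacy for a suitably larger $S_2$, provided the labeled sample $S_1$ is public.

## 6 A Matching Lower Bound

We begin with a single instance. The following lemma embeds any finite set of messages into a nearly optimal game. A surprising clean label identifies the message up to $q$ possibilities, while the noisy label is independent of it.

**Lemma 6.1 (Hiding a message).** *Let $c\ge0$, $\eta\in(0,1)$, and let $\Sigma$ be finite and nonempty. There are $b\in A$, a finitely supported $Q$, and values $a(\sigma,y)\in V$ for $\sigma\in\Sigma$ and $y\in\mathrm{supp}\,Q$, such that:*

1. *Each $w$ with $\ell(b,w)>\eta$ belongs to $\bigcup_y Z(a(\sigma,y))$ for at most $q$ messages $\sigma$.*
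2. *For every $\sigma$,*
$$
\mathrm{val}(Q)-c\,\mathbb E_{y\sim Q}\,\ell(a(\sigma,y),y)\ge g(c)-\eta.
$$

*Proof.* Put $\xi=\eta/(3+3c)$ and take $L\ge1/\eta$ sufficiently large. Since $g_L\ge g$, there are $b,Q$ with

$$
\mathrm{val}(Q)-c\,\mathbb E_Q\psi_{b,L}\ge g(c)-\xi.\tag{1}
$$

*Case (T1).* For each $y\in\mathrm{supp}\,Q$, choose an $L$-code whose members have loss at most $\psi_{b,L}(y)+\xi$ on $y$. Each member shares a surprise with at most $q(q-1)$ others. We can therefore retain at least $L/q^2$ members whose sets of surprises are pairwise disjoint.

Color all surprises occurring in these codes independently and uniformly with elements of $\Sigma$. Say that $(\sigma,y)$ is *served* if some retained member of the code for $y$ has all its surprises colored $\sigma$. By disjointness,

$$
\Pr[(\sigma,y)\text{ is not served}]\le(1-|\Sigma|^{-q})^{L/q^2}\le\frac{\xi}{|\Sigma|}.
$$

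The required size of $L$ does not depend on $Q$. Averaging over $y$ and summing over $\sigma$ gives a coloring for which, for every $\sigma$, the unserved labels have $Q$-mass at most $\xi<1$.

For a served pair, let $a(\sigma,y)$ be a member that serves it. For an unserved pair, use the value chosen for any served pair with the same $\sigma$. Every surprise of $a(\sigma,y)$ has color $\sigma$, proving the first property. The expected loss is at most $\mathbb E_Q\psi_{b,L}+2\xi$, so (1) gives the second.

*Case (T2).* Partition $Y$ into $K$ sets of diameter at most $\xi$, with $K$ independent of $L$. Move the mass of $Q$ in each set to a single label. Since $\psi_{b,L}$ is $1$-Lipschitz for $\rho$, this weakens (1) by at most $(1+c)\xi$. For each of the at most $K$ remaining labels, choose an $L$-code with losses at most $\psi_{b,L}(y)+\xi$.

Consider the at most $KL$ indexed members of these codes. Each surprise belongs to the clean sets of at most $qK$ of them. By Sauer's lemma, labels induce at most $(KL+1)^q$ membership patterns. Thus at most

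$$
2^{qK}(KL+1)^q
$$

sets of $q+1$ indices have a common surprise.

Choose each $a(\sigma,y)$ independently and uniformly from the code for $y$. There are at most $K|\Sigma|$ choices, a bound independent of $L$. With probability tending to one as $L\to\infty$, their indices are distinct and no $q+1$ have a common surprise. Any such outcome has the first property. It also has the second, since the total loss relative to $g(c)$ is at most $(2+2c)\xi$. ∎

We now apply the lemma repeatedly, taking the message at each instance to be the history of all earlier labels.

*Proof of Theorem 4.5(2).* Let $c_1,c_2,\dots$ list every nonnegative rational infinitely often, and put $\eta_j=1/(j+1)$. Recursively apply Lemma 6.1 to $c_j$, $\eta_j$ and

$$
\Sigma_j=\prod_{i<j}\mathrm{supp}\,Q_i.
$$

This gives $b_j$, $Q_j$ and $a_j(\cdot,\cdot)$. Let $H$ consist of the functions

$$
h_{\mathbf y}(j)=a_j\big((y_1,\dots,y_{j-1}),y_j\big),\qquad \mathbf y\in\prod_j\mathrm{supp}\,Q_j.
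$$

*Realizable learnability.* Fix a distribution that is clean for $h_{\mathbf y}$. Call an example $(j,w)$ *informative* if $\ell(b_j,w)>\eta_j$. Draw a first sample, and let $j^*$ be the largest instance of an informative example, or $1$ if there is none.

By Lemma 6.1, we obtain at most $q$ candidates for $(y_1,\dots,y_{j^*-1})$, including the true history. Each candidate determines the hypothesis at all instances below $j^*$. With $O(\log(1/\delta)/\varepsilon)$ samples, informative examples beyond $j^*$ have mass at most $\varepsilon$, with probability at least $1-\delta/2$.

Put $j_0=\lceil1/\varepsilon\rceil$, $J=[j_0]\cup\{j^*\}$ and $B=[\max\{j_0,j^*\}]$. Consider functions $f:B\to V$ that follow one candidate on $B\setminus J$ and are arbitrary on $J$. The target restricted to $B$ is among them. The sets

$$
\{(j,w):j\in B,\ w\notin Z(f(j))\}
$$

have VC dimension bounded in terms of $j_0$ and $q$ alone. Indeed, there are at most $q$ choices off $J$, and at each of the at most $j_0+1$ points of $J$ we choose from a fixed VC family.

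Draw a second sample and choose such an $f$ with $w\in Z(f(j))$ for every sampled example having $j\in B$. Set $f(j)=b_j$ outside $B$. By the VC theorem, a sample size independent of $j^*$ makes the error on $B$ at most $\varepsilon$, with probability at least $1-\delta/2$. Outside $B$, informative and uninformative examples each contribute at most $\varepsilon$. Hence $H$ is realizably learnable.

*Hardness under noise.* Fix a rational $c\ge0$ and a learner using $m$ samples. Choose a set $I$ of $N$ indices $j\ge N$ with $c_j=c$. Draw the $y_j\sim Q_j$ independently, and let $D_{\mathbf y}$ be uniform on $\{(j,y_j):j\in I\}$.

A given $j\in I$ is sampled with probability at most $m/N$. Conditional on its absence, $y_j$ is independent of the learner's output. Therefore

$$
\mathbb E\,\mathrm{err}_{D_{\mathbf y}}(f)\ge\frac1N\sum_{j\in I}\mathrm{val}(Q_j)-\frac mN.
$$

On the other hand, $OPT\le\mathrm{err}_{D_{\mathbf y}}(h_{\mathbf y})$. Applying the second property of Lemma 6.1 conditionally on each history gives

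$$
\mathbb E\big[\mathrm{err}_{D_{\mathbf y}}(f)-c\cdot OPT\big]\ge g(c)-\frac{m+1}{N}.
$$

Letting $N\to\infty$ proves the claim for rational $c$. Both sides of the claimed inequality are $1$-Lipschitz in $c$, so it holds for all $c\ge0$. ∎

## 7 Four Families of Losses

Say that a model *has factor $c$* if every realizably learnable class is $(c,0)$-learnable. For tame models, this is equivalent to $g(c)\le0$.

### 7.1 Finite Label Spaces

**Corollary 7.1.** *Let $A=V$ and $Y$ be finite, with zero-risk realizability. The model has factor $c$ if and only if, for every $b\in A$, there is a distribution $\mu_b$ on $A$ such that*

$$
\mathbb E_{a'\sim\mu_b}\ell(a',y)\le c\,\ell(a,y)\qquad\text{whenever }y\in Y\text{ and }Z(a)\subseteq Z(b).
$$

*Proof.* Take $L>q|Y|$ with $1/L$ smaller than every positive loss. At most $q|Y|$ members of an $L$-code have a surprise, so some member satisfies $Z(a)\subseteq Z(b)$. Conversely, any such value may be repeated to form a code. Thus

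$$
\psi_{b,L}(y)=\min\{\ell(a,y):Z(a)\subseteq Z(b)\}.
$$

The result follows from Theorem 4.5 and the minimax theorem. ∎

Under the identity of indiscernibles, $\mu_b$ can be the point mass at $b$, recovering the HKLM equivalence.

Their four-label counterexample has $Y=\{0,1\}^2$. Before normalization, the loss is $0$ if the first bits agree, $1$ if only the second bits agree, and $C\ge1$ otherwise. Here $\mu_b$ must be supported on the two predictions sharing the first bit of $b$, and the uniform mixture is optimal. The exact factor is $(1+C)/2$.

### 7.2 Zero-One Losses

**Corollary 7.2.** *Every tame $0/1$-valued model with zero-risk realizability has factor $1$.*

*Proof.* Take $L>q$. If $\ell(b,y)=1$, at most $q$ members of an $L$-code over $b$ have zero loss on $y$. Hence $\psi_{b,L}\ge\ell(b,\cdot)$, and $g(1)\le0$. ∎

This recovers the known equivalences for multiclass, list and partial learning over countable label spaces. For lists of size $k$, take $A$ to be the sets of at most $k$ labels and $V$ the singletons. For partial concepts, add a value $*$ with constant loss $1$.

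### 7.3 Metric Losses

**Corollary 7.3.** *Let $(Y,\ell)$ be a separable metric space of diameter $\Delta\in(0,1]$, with exact labels. For $c\ge1$, the model has factor $c$ if and only if*

$$
c\ge c^*:=\lim_{L\to\infty}\sup_y\frac{e(y)}{r_L(y)}.
$$

Here $r_L(y)=\infty$ when $|Y|<L$, and $e(y)/0=\infty$.

*Proof.* The formula from the introduction gives

$$
\min\{r_L(y),\ell(b,y)-1/L\}\le\psi_{b,L}(y)\le\min\{r_L(y),\ell(b,y)\}.
$$

If $c\ge c^*$, the first inequality implies $\ell(b,y)\le c\,\psi_{b,L}(y)+o(1)$ uniformly in $b,y$. Thus $g(c)\le0$.

Suppose instead that $c<c'<c^*$. Since $e(y)\ge\Delta/2$ for every $y$, for each $L$ we can choose $b,y$ with

$$
\ell(b,y)\ge\max\{c'r_L(y),\Delta/3\}.
$$

Let $Q$ be uniform on $\{b,y\}$. The triangle inequality gives $\mathrm{val}(Q)\ge\ell(b,y)/2$, while $\mathbb E_Q\psi_{b,L}\le r_L(y)/2$. Hence $g(c)\ge(1-c/c')\Delta/6>0$. ∎

For graph distance truncated at $R$ and divided by $R$, bounded degree gives $r_L(y)\ge1$ for all $y$ once $L$ is large. The equivalence holds.

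For edit distance normalized in the same way, $e(y)=1$ and $r_L(y)\ge1/R$ for $L\ge2$, with equality for sufficiently long strings. The optimal factor is $R$.

### 7.4 Regression with a Tolerance

Let $A=V=Y=[0,1]$ and $\ell(a,y)=\max\{|a-y|-\tau,0\}$, with zero-risk realizability. This model satisfies (T2) with $q=2$.

**Corollary 7.4.** *If $\tau=0$, then $g(c)=1/2$ for every $c$. If $0<\tau<1/2$, the model has factor $1$.*

*Proof.* For $\tau=0$, every label has infinitely many arbitrarily good predictions. Thus $\psi_{b,L}=0$ and $g(c)=\sup_Q\mathrm{val}(Q)=1/2$.

For $\tau>0$, each $Z(a)$ is an interval of length at least $\tau$, and $\ell(a,y)=\mathrm{dist}(y,Z(a))$. The surprises of the members of an $L$-code have total length at most $2$. Some member $a_i$ therefore has surprises of total length at most $2/L$. For $L>2/\tau$, its entire clean interval lies within $3/L$ of $Z(b)$. Consequently $\ell(b,y)\le\psi_{b,L}(y)+3/L$, and $g(1)\le0$. ∎

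## 8 Learning Under Distribution Families

In the distribution-family model, both realizable and agnostic guarantees are required only when the marginal on $X$ belongs to a given family $\mathscr D$. Our reduction conditions on active examples, which can move the marginal outside $\mathscr D$. The next theorem identifies exactly when this can be avoided.

Write

$$
\psi_0(y)=\inf_{a\in V}\ell(a,y),\qquad \bar g(c)=\sup_Q\big(\mathrm{val}(Q)-c\,\mathbb E_Q\psi_0\big).
$$

**Theorem 8.1 (Distribution families).** *Consider a tame model in which every $Z(a)$ is nonempty. The least $\gamma$ for which every realizably learnable pair $(\mathscr D,H)$ is $(c,\gamma)$-learnable is*

$$
\begin{cases}g(c)&\text{if some finite set of labels meets every }Z(a),\\ \bar g(c)&\text{otherwise.}\end{cases}
$$

*Proof.* Suppose a finite set $W_0$ meets every $Z(a)$. Add $W_0$ to every hint list, and add one element of $W_0\cap Z(a)$ to every $W(a,y)$. Every example is now active, so $D'$ has the same marginal as $D$. The proof of Theorem 5.4 applies with enlarged $s$ and $\lambda$. Theorem 4.5(2), with $\mathscr D$ unrestricted, gives the matching lower bound.

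Now suppose no such set exists. Every class is $(c,\bar g(c))$-learnable: apply Lemma 5.3 with $\phi=c\psi_0+\bar g(c)$, and perform Steps 3 and 4 using the same mixture at every instance.

For the lower bound, Lemma 5.1 with $N=V$ and $U=\varnothing$ gives arbitrarily long sequences of values in which each label is clean for at most $q$ members. Fix a finitely supported $Q$ and $\beta\in(0,1)$. For each $y\in\mathrm{supp}\,Q$, choose $a(y)\in V$ with $\ell(a(y),y)\le\psi_0(y)+\beta$.

Let $X$ be the disjoint union of blocks $\{x_k\}\cup I_k$, where $|I_k|=k$. The $k$th marginal in $\mathscr D$ gives mass $\beta$ to $x_k$ and spreads the rest uniformly over $I_k$. Index one of the sequences above as $(v_{\mathbf y})$, with $\mathbf y\in(\mathrm{supp}\,Q)^{I_k}$. On each block, a hypothesis chooses $\mathbf y$ and takes the values

$$
h(x_k)=v_{\mathbf y},\qquad h(i)=a(y_i)\quad(i\in I_k).
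$$

One clean example at $x_k$ leaves at most $q$ candidates on that block. The class is therefore realizably learnable, uniformly in $k$.

For noisy data, give $x_k$ a fixed label and give the points of $I_k$ independent labels from $Q$. As in Section 6, every learner using $m$ samples has

$$
\mathbb E[\mathrm{err}-c\cdot OPT]\ge(1-\beta)\big(\mathrm{val}(Q)-c\,\mathbb E_Q\psi_0\big)-2c\beta-\frac mk.
$$

Given $\gamma<\bar g(c)$, choose $Q$ and $\beta$ so that the limit as $k\to\infty$ exceeds $\gamma$. ∎

For multiclass classification with label set $\mathbb N$, we have $g(1)=0$, while $\bar g(c)=1$ for every $c$. The HKLM reduction thus extends to infinitely many labels in the distribution-free model, but no reduction gives a nontrivial guarantee for all distribution families.

## 9 Beyond Separability

Separability was used to make the minimax game in Lemma 5.3 finite. Without it, the equivalence itself may be undecidable.

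We use the following result of [BHMSY19]. For a set $\Omega$, the condition $|\Omega|<\aleph_\omega$ holds if and only if there are $n$ and a map $G$ from $\Omega^n$ to finite subsets of $\Omega$ such that

$$
\Pr_{S\sim P^n}[P(G(S))\ge2/3]\ge2/3
$$

for every finitely supported distribution $P$ on $\Omega$.

Let $A=V=Y$ be the nonempty finite subsets of $\mathbb R$, with exact labels and loss

$$
\ell(a,y)=\begin{cases}0&a=y,\\1/|a|&y\subsetneq a,\\1&\text{otherwise.}\end{cases}
$$

This loss is bounded and satisfies the identity of indiscernibles.

**Theorem 9.1.** *If ZFC is consistent, it neither proves nor refutes that this model has factor $1$.*

*Proof.* Assume the continuum hypothesis. Well-order $Y$ in type $\omega_1$, and fix an enumeration of each countable set $\{y':y'\le y\}$. Given $n$ labels, take the enumeration associated with their maximum. Let $F$ be its shortest initial segment containing the sample.

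Among $n+1$ labels, at most two can lie outside the set constructed from the others: a unique maximum and a unique last element in its enumeration. The expected mass outside $F$ is therefore at most $2/(n+1)$. Predict the union of $F$ everywhere, padded to size at least $1/\varepsilon$. Its expected error is at most $\varepsilon+2/(n+1)$ on every distribution, so every class is agnostically learnable.

Now assume $2^{\aleph_0}>\aleph_\omega$. The class of all functions on a one-point domain is realizably learnable from one example. Suppose it had an agnostic learner. Run that learner with $\varepsilon=\delta=1/40$ on labels $\{u\}$, where $u\sim P$ and $P$ is finitely supported on $\mathbb R$. Here $OPT=0$, so its output misses at most $1/20$ of $P$ in expectation.

Let $G(S)$ contain the reals that belong to the output with probability at least $1/2$ over the learner's randomness. This set is finite, since otherwise the reverse Fatou lemma would make the output infinite with positive probability. It misses at most $1/10$ of $P$ in expectation. Markov's inequality now contradicts the quoted theorem.

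Both assumptions on the continuum are consistent relative to ZFC. ∎

One case remains open: separable models whose clean sets have unbounded size and do not satisfy (T2). This case does not arise for exact labels. Under zero-risk realizability, the clean labels at a single instance can then form a difficult learning problem themselves, and we do not know whether a one-round game still determines the price of noise.

## References

[AHHM21] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[AHKKV23] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.

[BHMSY19] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1, 2019.

[BLW96] P. L. Bartlett, P. M. Long and R. C. Williamson. Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences* 52, 1996.

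[CP23] M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

[DMY16] O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.

[DSBS15] A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research* 16, 2015.

[ER60] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 1960.

[HKLM24] M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *TheoretiCS* 3, 2024. arXiv:2111.04746.

[HMS25] S. Hanneke, Q. Meng and A. Shaeiri. Representation preserving multiclass agnostic to realizable reduction. *ICML*, 2025.

[Mat04] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry* 31, 2004.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

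[RST23] V. Raman, U. Subedi and A. Tewari. On the learnability of multilabel ranking. *NeurIPS*, 2023.

[THK26] D. Tsir Cohen, S. Hanneke and A. Kontorovich. Realizable Bayes-consistency for general metric losses. arXiv:2605.03823, 2026.
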